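# The Limits of Margin-Based Mistake Bounds for Multiclass Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how far the multiclass mistake bounds of Crammer and Singer (2003) can be improved. On instances of norm at most $R$ that a unit-norm prototype matrix separates with margin $\gamma$, their additive algorithms make at most $Q=2R^2/\gamma^2$ mistakes. With two classes and unrestricted dimension, no deterministic algorithm does better. We show that with $k\ge3$ classes and unrestricted dimension the optimal deterministic bound is $Q-\Theta(\log Q)$ as $Q\to\infty$, with constants independent of $k$. A new algorithm achieves the logarithmic saving, whereas every member of the additive family can be forced to make $Q-O(1)$ mistakes. For randomized algorithms the optimal expected number of mistakes is within one of $Q/2$, and aggressive MIRA with a suitable randomized prediction rule achieves $Q/2$. We also determine the randomized optimum to within one mistake for non-separable data with a known bound on the squared hinge loss. Finally, for $k\ge4$, small margins and sufficiently many features, we show that the two normalizations of the multiplicative algorithm with the max-score update differ by a factor of order $k$, even when each uses its best fixed learning rate.

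## 1. Introduction

In this paper we study the best possible guarantees for online multiclass prediction under a margin assumption. The learner receives an instance, predicts one of $k$ labels, and is then told the correct label. It is compared with a matrix that holds one prototype per class and favors the class whose prototype has the largest inner product with the instance.

Crammer and Singer (2003) proved the bound $Q=2R^2/\gamma^2$ for three different methods: a family of additive updates, the most aggressive version of their algorithm MIRA, and a multiclass version of ROMMA. For two classes this is the Perceptron bound, and $\lfloor Q\rfloor$ is exactly the deterministic optimum. One might therefore expect it to be the optimum for every $k$. On the other hand, the usual lower bound construction gives only about $Q/2$ when $k$ is large.

Our main result is that neither value is right. For every $k\ge3$ and $Q\ge1$, in unrestricted dimension,

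$$Q-6\ln Q-16\;<\;\text{optimal deterministic mistake bound}\;<\;Q-\frac16\Big(1-\frac2k\Big)^2\ln Q+1 .$$

Thus the factor 2 cannot be reduced for any $k$, but a third class lets the learner save a number of mistakes of order exactly $\log Q$.

We prove the lower bound in Section 3. In Section 4 we describe an algorithm that attains the upper bound, and show that no member of the additive family saves more than a constant. The saving is far too small to matter in practice. Its significance is that the minimax optimality of the Perceptron does not extend beyond two classes.

In Section 5 we allow randomized predictions. The optimum drops to $R^2/\gamma^2$, up to rounding, and it is attained without any change to the update of aggressive MIRA. For non-separable data whose margin violations have Euclidean norm at most a known value $D$, the optimum is within one of $(R+\sqrt{1-1/k}\,D)^2/\gamma^2$. The corresponding deterministic bound of Crammer and Singer is $2(R+D)^2/\gamma^2$.

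In Section 6 we turn to their multiplicative algorithms, which normalize either each row or the whole matrix. Both of the original bounds are quadratic in $k$. For small margins and many features, the optimal dependence is linear and row normalization attains it. Global normalization with the max-score update needs the quadratic dependence at every fixed learning rate.

**Related Work** The lower bounds that we know for this problem use orthonormal instances, as in Daniely and Helbertal (2013). Beygelzimer et al. (2019, Theorem 11) obtain $\frac12\lfloor R^2/\gamma^2\rfloor$ in this way for randomized algorithms, a factor of four below $Q$. Our randomized lower bound is the same construction with its constants tuned. The deterministic one needs correlated instances. For non-separable data, the analysis of Beygelzimer, Orabona, and Zhang (2017) already improves the Perceptron bound to $(\sqrt2R+D)^2/\gamma^2$. We show that this is optimal among deterministic algorithms up to an additive logarithm.

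Our algorithm measures progress by a dual objective, following Shalev-Shwartz and Singer (2007). It predicts by comparing the potentials that the possible labels would produce, as do Littlestone (1988) and Rakhlin, Shamir, and Sridharan (2012). ROMMA (Li and Long, 2002) rescales all past updates by a common factor. Our saving comes from rescaling the updates of different pairs of classes in opposite directions.

Randomized prediction on top of a surrogate loss was used by van der Hoeven (2020) and by Sakaue et al. (2024), without identifying the minimax value. The projection of the scores onto the simplex, and the associated gradient step, are those of the sparsemax loss (Martins and Astudillo, 2016). Proposition 9 combines a standard potential argument (see Kakade, Shalev-Shwartz, and Tewari, 2012) with a theorem of Litvak et al. (2005). We include it as the benchmark for Theorem 10, which is the new result of Section 6.

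## 2. Preliminaries

Instances lie in $\mathbb R^n$ and labels in $\{1,\dots,k\}$. A matrix $M\in\mathbb R^{k\times n}$ with rows $M_r$ assigns the score vector $Mx$ to an instance $x$. Its margin on $(x,y)$ is $M_y\cdot x-\max_{r\ne y}M_r\cdot x$. Unmarked norms and inner products are Euclidean for vectors and Frobenius for matrices. We write $e_1,\dots,e_k$ for the standard basis of $\mathbb R^k$, $\mathbf 1$ for their sum, and $[z]_+=\max\{z,0\}$.

The *additive family* of Crammer and Singer starts at $M=0$ and predicts a class of highest score. Let $E=\{r\neq y:M_r\cdot x\ge M_y\cdot x\}$ be the error set. Whenever $E\ne\emptyset$, the algorithm adds $\tau x^\top$ to $M$. Here $\tau$ is any vector with sum zero that equals 1 at $y$, is nonpositive on $E$, and vanishes elsewhere. The *max-score* update takes $\tau=e_y-e_q$, where $q$ has the highest score among the classes other than $y$. We then say that $q$ is *demoted*.

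Except in Section 6, we scale the instances so that $R=1$ and the target so that the required margin is 1. In the following definition, $B$ corresponds to $R/\gamma$ and $L$ to $D/\gamma$.

**Definition 1** *Let $B>0$ and $L\ge0$. A sequence of examples $(x^t,y^t)$ with $\|x^t\|\le1$ is $(B,L)$-separable if some matrix $U$ with $\|U\|\le B$ satisfies $\sum_t\ell_t^2\le L^2$, where*
$$\ell_t=\Big[1-U_{y^t}\cdot x^t+\max_{r\ne y^t}U_r\cdot x^t\Big]_+ .$$
*When $L=0$ we call it $B$-separable.*

Let $\mathrm{Det}_k(B,L)$ be the best worst-case number of mistakes of a deterministic algorithm on such sequences, maximized over the dimension $n$. Define $\mathrm{Rand}_k(B,L)$ likewise for the expected number of mistakes of a randomized algorithm on a fixed sequence. The algorithms may know $k,n,B,L$ and may predict by any rule. We write $Q=2B^2$.

Since $\|U-M\|^2\ge0$, every matrix $M$ satisfies

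$$2\,U\cdot M-\|M\|^2\le B^2 . \tag{1}$$

For $k\ge3$, let $H\subset\mathbb R^k$ be the plane of vectors that have sum zero and are supported on $\{1,2,3\}$. The orthogonal projection $\Pi$ onto $H$ satisfies

$$\sum_{1\le p<q\le3}(e_p-e_q)(e_p-e_q)^\top=3\Pi . \tag{2}$$

## 3. From Two Classes to Three

With two classes, an adversary can present a fresh unit vector, contradict the prediction, and append the column $\pm(e_1-e_2)/2$ to the target. Each mistake costs $1/2$ in squared norm, so $\lfloor Q\rfloor$ mistakes can be forced. Against a third class, however, this column has margin only $1/2$. The cheapest column with margin 1 against all classes is $e_y-\mathbf 1/k$, which costs $1-1/k$.

We avoid the higher cost by using the earlier columns to lift two candidate labels above all the others. As the target grows, this takes a vanishing part of the norm of the instance.

**Theorem 2** *Let $k\ge3$ and $Z=(\sqrt2B+L)^2\ge1$. Then*
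$$Z-6\ln Z-16<\mathrm{Det}_k(B,L)\le Z .$$

**Proof** The upper bound is the known one. After $m$ max-score updates we have $\|M\|^2\le2m$ and $U\cdot M\ge m-L\sqrt m$. Hence $m-L\sqrt m\le B\sqrt{2m}$, that is, $m\le Z$.

For the lower bound, let $m=\lfloor Z-6\ln Z-15\rfloor$. We may assume $m\ge1$. We build a target $U$ column by column, with all columns in $H$. The first two columns are orthogonal and have length $3/2$. Rounds $t=1,\dots,m$ cycle through the three pairs $\{p,q\}\subset\{1,2,3\}$. Round $t$ appends one of the columns

$$\pm\frac{e_p-e_q}{2h_t},\qquad h_t=\sqrt{\frac t{t+6}} .$$

By Equation (2), at the start of round $t$,

$$UU^\top\succeq\Big(\frac94+\frac34\Big\lfloor\frac{t-1}3\Big\rfloor\Big)\Pi\succeq\frac{t+6}4\,\Pi .$$

Let $r$ be the third element of $\{1,2,3\}$. The vector $s=(e_p+e_q)/2-e_r$ lies in $H$ and has squared norm $3/2$. Therefore $Uz=s$ has a solution, on the existing coordinates, with $\|z\|^2\le6/(t+6)$.

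Present the instance $x^t=(z,h_t,0,\dots,0)\in\mathbb R^{m+2}$, whose norm is at most 1. Choose $y\in\{p,q\}$ different from the prediction, and choose the sign of the new column so that its $y$th entry is positive. Then $Ux^t=e_y-e_r$, so the margin is 1. Later columns do not affect these scores.

The algorithm makes $m$ mistakes, and the final target satisfies

$$2\|U\|^2=9+\sum_{t=1}^m\Big(1+\frac6t\Big)\le m+6\ln m+15\le Z .$$

Multiply $U$ by $g=\sqrt{Q/Z}\le1$. Its norm is then at most $B$, and $\sum_t\ell_t^2=m(1-g)^2\le(\sqrt Z-\sqrt Q)^2=L^2$. ■

This adversary overpays by $3/t$ on round $t$. We next show that a learner can force an overpayment of this order on every separable sequence.

## 4. A Look-Ahead Multiclass Algorithm

Throughout this section $\kappa=1-2/k$. Let $\mathcal L=((x^1,y^1),\dots,(x^m,y^m))$ be a list of examples. *Multipliers* for $\mathcal L$ are numbers $\alpha_{i,r}\ge0$, indexed by $i\le m$ and $r\ne y^i$. We write

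$$|\alpha|=\sum_{i,r}\alpha_{i,r},\qquad M(\alpha)=\sum_{i,r}\alpha_{i,r}\,(e_{y^i}-e_r)(x^i)^\top .$$

For an unordered pair of classes $\pi$, let $M_\pi(\alpha)$ be the part of the last sum for which $\{y^i,r\}=\pi$. This matrix vanishes outside the two rows in $\pi$, and those rows are negatives of each other. Define

$$\Omega(\alpha)=\|M(\alpha)\|^2+\sum_\pi\|M_\pi(\alpha)\|^2,\qquad \mu_m=\frac{\kappa^2}{8(m+1)},$$

$$F_m(\alpha)=2|\alpha|-\|M(\alpha)\|^2-\mu_m\Omega(\alpha),\qquad V(\mathcal L)=\sup_{\alpha\ge0}F_m(\alpha)\in[0,\infty].$$

Without its last term, $F_m$ is the dual objective of the hard-margin multiclass support vector machine (Crammer and Singer, 2001). The last term penalizes matrices $M_\pi$ that are large but cancel in their sum. The algorithm, given in Figure 1, predicts the label that would make $V$ smallest.

> **Initialize:** Let $\mathcal L$ be the empty list.
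>
> **Loop:** On each round,
> - Receive an instance $x$.
> - For each label $r$, compute the value $V^r$ of the list $\mathcal L$ extended by $(x,r)$.
> - Predict a label $\hat y$ that minimizes $V^r$.
> - Receive $y$. If $y\ne\hat y$, append $(x,y)$ to $\mathcal L$.

*Figure 1: The look-ahead algorithm.*

Each round requires $k$ concave quadratic maximizations, which involve the instances only through inner products. Rescaling all instances multiplies all the values $V^r$ by the same factor, so the algorithm needs neither $R$ nor $\gamma$. It is conservative, but its predictions are not those of a single prototype matrix.

### 4.1 Analysis

We begin with a lemma that extends given multipliers in two ways, one for each of two labels. The symbol $\operatorname{avg}$ denotes the average over the two signs.

**Lemma 3** *Let $\alpha$ be multipliers for $\mathcal L$, and put $M=M(\alpha)$ and $\Omega=\Omega(\alpha)$. Let $\|x\|\le1$, $p\ne q$ and $0\le\delta\le1$. There are multipliers $\alpha^+$ for $\mathcal L$ extended by $(x,p)$, and $\alpha^-$ for $\mathcal L$ extended by $(x,q)$, such that*

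$$\operatorname{avg}|\alpha^\pm|=|\alpha|+\tfrac12(1+\delta\kappa), \tag{3}$$

$$\operatorname{avg}\|M(\alpha^\pm)\|^2\le\|M\|^2+\tfrac12+\tfrac12\delta^2+2\delta^2\Omega, \tag{4}$$

$$\operatorname{avg}\Omega(\alpha^\pm)\le(1+4\delta^2)\Omega+\tfrac98+\delta^2 . \tag{5}$$

**Proof** Let $\chi_\pi$ equal $1$ if $\pi$ contains $p$ but not $q$, equal $-1$ if it contains $q$ but not $p$, and equal $0$ otherwise. To form $\alpha^\pm$, multiply every old multiplier of the pair $\pi$ by $1\mp\delta\chi_\pi$. Give the new example the multiplier $(1-\delta\kappa)/2$ against the other element of $\{p,q\}$, and the multiplier $\delta/k$ against each of the remaining $k-2$ classes. All multipliers are nonnegative. The changes to the old ones cancel on average and the new ones sum to $(1+\delta\kappa)/2$. This proves Equation (3).

For each class $r$ let $S^r=\sum_{\pi\ni r}M_\pi$, and put

$$A=S^p-S^q=\sum_\pi\chi_\pi M_\pi,\qquad b=(e_p-e_q)x^\top,\qquad c=\frac{e_p+e_q}2-\frac{\mathbf 1}k .$$

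With this notation, $M(\alpha^\pm)=M+\delta cx^\top\pm(b/2-\delta A)$. The parallelogram law gives

$$\operatorname{avg}\|M(\alpha^\pm)\|^2=\|M\|^2+\frac{\|x\|^2}2+\delta\,(2c\cdot Mx-b\cdot A)+\delta^2\big(\|c\|^2\|x\|^2+\|A\|^2\big).$$

The key point is that the term linear in $\delta$ vanishes. The rows of $M$ sum to zero, so $2c\cdot Mx=(M_p+M_q)\cdot x$. If $w$ is row $p$ of $M_{\{p,q\}}$, then $A_p=M_p-w$ and $A_q=-w-M_q$. Hence $b\cdot A=(M_p+M_q)\cdot x$ as well.

For the quadratic term, note that $\|c\|^2=\kappa/2\le1/2$. Row $r$ of $S^r$ is $M_r$, and for $j\ne r$ its row $j$ is row $j$ of $M_{\{r,j\}}$. Therefore $\sum_r\|S^r\|^2=\Omega$, and $\|A\|^2\le2\|S^p\|^2+2\|S^q\|^2\le2\Omega$. This proves Equation (4).

It remains to bound the individual matrices $M_\pi(\alpha^\pm)$. Those with $\pi$ disjoint from $\{p,q\}$ are unchanged. For $\pi=\{p,q\}$ they equal $M_\pi\pm(1-\delta\kappa)b/2$, so the average squared norm grows by at most $1/2$. For each of the other $2(k-2)$ pairs, the two matrices are $(1+\delta)M_\pi$ and $(1-\delta)M_\pi+(\delta/k)a$, for some matrix $a$ with $\|a\|\le\sqrt2$. Their average squared norm is at most

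$$(1+\delta^2)\|M_\pi\|^2+\frac{\sqrt2\,\delta}k\|M_\pi\|+\frac{\delta^2}{k^2}\;\le\;(1+2\delta^2)\|M_\pi\|^2+\frac{1/2+\delta^2}{k^2}.$$

Since $2(k-2)/k^2\le1/4$, the sum $\sum_\pi\|M_\pi\|^2$ grows on average by at most $2\delta^2\Omega+5/8+\delta^2/4$. Adding Equation (4) gives Equation (5). ■

We can now prove the mistake bound.

**Theorem 4** *On every $B$-separable sequence, the number $m$ of mistakes of the algorithm in Figure 1 satisfies*
$$m+\frac{\kappa^2}6\ln\Big(1+\frac m2\Big)\le Q .$$
*In particular, if $Q\ge1$ then $\mathrm{Det}_k(B,0)<Q-\frac{\kappa^2}6\ln Q+1$.*

**Proof** The target has margin at least 1 on the stored examples, so $|\alpha|\le U\cdot M(\alpha)$ for all multipliers. By Equation (1), $V(\mathcal L)\le B^2$ at all times.

Suppose that the list has length $j$ and a mistake occurs. Let $\alpha$ be any multipliers for the list, and apply Lemma 3 with $p=y$, $q=\hat y$ and $\delta=\kappa/(4(j+2))$. The prediction rule gives

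$$V^y\ge\tfrac12(V^y+V^{\hat y})\ge\operatorname{avg}F_{j+1}(\alpha^\pm).$$

By Equations (3), (4) and (5),

$$V^y-F_j(\alpha)\ge\frac12+\delta\kappa-\frac{\delta^2}2-\mu_{j+1}\Big(\frac98+\delta^2\Big)+\big(\mu_j-\mu_{j+1}-2\delta^2-4\delta^2\mu_{j+1}\big)\Omega(\alpha).$$

We have $\mu_j-\mu_{j+1}=2\delta^2\big(1+\frac1{j+1}\big)$ and $2\mu_{j+1}\le\frac1{j+1}$, so the coefficient of $\Omega(\alpha)$ is nonnegative. Moreover, $\mu_{j+1}=\delta\kappa/2$ and $\delta\le\kappa/8$. Thus

$$V^y-F_j(\alpha)\ge\frac12+\delta\kappa\Big(1-\frac1{16}-\frac9{16}-\frac1{128}\Big)\ge\frac12+\frac{\kappa^2}{12(j+2)} .$$

Taking the supremum over $\alpha$ shows that the mistake increases $V(\mathcal L)$ by at least this amount. The empty list has value 0, and $\sum_{j=0}^{m-1}1/(j+2)\ge\ln(1+m/2)$. This proves the first claim.

For the second claim, let $m_0=Q-\frac{\kappa^2}6\ln Q+1$, which is at least $Q/2$. The left side of the first claim is increasing in $m$, and at $m_0$ it is at least $Q+1-\frac16\ln4>Q$. ■

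For $k\ge3$ we have $\kappa\ge1/3$. Theorems 2 and 4 therefore give $\mathrm{Det}_k(B,0)=Q-\Theta(\log Q)$, uniformly in $k\ge3$.

### 4.2 The Relation to the Additive Family

The saving cannot be obtained by a finer analysis of the additive family. The proof of the next theorem is given in Appendix A.

**Theorem 5** *Let $k\ge3$ and $n\ge8$. For every deterministic rule for choosing $\tau$ in the additive family, there is a $B$-separable sequence in $\mathbb R^n$ on which the algorithm makes at least $Q-88$ mistakes.*

Hence, for $k\ge3$ and sufficiently large $B$, no member of the family is minimax optimal.

## 5. A Randomized Version of MIRA

Aggressive MIRA with margin parameter $\beta$ adds $\tau x^\top$ to $M$, where $\tau$ maximizes

$$G(\tau)=2\beta\tau_y-2\,\tau\cdot Mx-\|x\|^2\|\tau\|^2$$

subject to $e_y-\tau$ being a probability vector (Crammer and Singer, 2003, Section 5.3). We start it at $M=0$ and take $\beta=R^2=1$. For this value of $\beta$ the original mistake bound is $4B^2$.

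We change only the prediction. Let $\sigma$ be the Euclidean projection of $Mx$ onto the probability simplex. Predict each label $r$ with probability

$$\big[\,2\sigma_r-\|\sigma\|^2\,\big]_+ , \tag{6}$$

and assign any remaining probability to a class of highest score.

**Lemma 6** *The numbers in Equation (6) sum to at most 1. For any label $y$, put $\tau=e_y-\sigma$. The probability of not predicting $y$ is at most $\|\tau\|^2$, and $\tau\cdot Mx\le\tau_y-\|\tau\|^2$.*

**Proof** Let $I$ be the set of labels for which Equation (6) is positive, and let $a=\sum_{r\in I}\sigma_r$. By the Cauchy–Schwarz inequality $|I|\,\|\sigma\|^2\ge a^2$, so the sum is at most $2a-a^2\le1$.

The probability of not predicting $y$ is at most $1-2\sigma_y+\|\sigma\|^2=\|\tau\|^2$.

Finally, the optimality of the projection gives $(Mx-\sigma)\cdot(e_y-\sigma)\le0$. Thus $\tau\cdot Mx\le\tau\cdot\sigma=\tau_y-\|\tau\|^2$. ■

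**Theorem 7** *Aggressive MIRA with $\beta=1$, started at zero and predicting by Equation (6), makes at most $B^2$ mistakes in expectation on every $B$-separable sequence.*

**Proof** The vector $e_y-\sigma$ is feasible for MIRA, and Lemma 6 gives $G(e_y-\sigma)\ge\|e_y-\sigma\|^2$. So on each round the maximal value of $G$ is at least the probability of a mistake. These maximal values sum to $2\sum_t\tau^t_{y^t}-\|M\|^2$, where $M$ is the final matrix. Separability gives $\sum_t\tau^t_{y^t}\le U\cdot M$, and Equation (1) completes the proof. ■

The next theorem shows that this bound is optimal up to rounding, and extends it to the non-separable case.

**Theorem 8** *For every $k\ge2$, $B>0$ and $L\ge0$,*
$$\Big(B+\sqrt{1-1/k}\,L\Big)^2-1<\mathrm{Rand}_k(B,L)\le\Big(B+\sqrt{1-1/k}\,L\Big)^2 .$$

**Proof** Put $\nu=1-1/k$, $\Lambda=\sqrt\nu L$ and $\eta=B/(B+\Lambda)$. Start at $M=0$, predict by Equation (6), and add $\eta\tau x^\top$ to $M$, where $\tau=e_y-\sigma$. By Lemma 6 the expected number of mistakes is at most $S=\sum_t\|\tau^t\|^2$.

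On round $t$ we have

$$\tau\cdot Ux=\sum_{r\ne y}\sigma_r(U_y-U_r)\cdot x\ge\tau_y(1-\ell_t).$$

Together with Lemma 6, this shows that $2U\cdot M-\|M\|^2$ grows by at least $(2\eta-\eta^2)\|\tau\|^2-2\eta\tau_y\ell_t$. Also $\tau_y=\tau\cdot(e_y-\mathbf 1/k)\le\sqrt\nu\,\|\tau\|$. We sum over the rounds and apply the Cauchy–Schwarz inequality and Equation (1) to obtain

$$(2\eta-\eta^2)S-2\eta\Lambda\sqrt S-B^2\le0 .$$

As a function of $\sqrt S$, the left side is a convex quadratic that is negative at $0$ and vanishes at $B+\Lambda$. Hence $S\le(B+\Lambda)^2$.

For the lower bound, let $T=\lfloor(B+\Lambda)^2/\nu\rfloor$. We may assume $T\ge1$. Present the standard basis of $\mathbb R^T$ with independent uniform labels. Every algorithm makes $\nu T>(B+\Lambda)^2-1$ mistakes in expectation, and so it makes at least that many on some fixed labeling. The target with columns $g(e_{y^t}-\mathbf 1/k)$, where $g=B/\sqrt{\nu T}$, has norm $B$ and margin $g$. It satisfies $\sum_t\ell_t^2=[\sqrt T-B/\sqrt\nu]_+^2\le L^2$. ■

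## 6. The Two Multiplicative Normalizations

In this section we call a sequence *$\gamma$-admissible* if $\|x^t\|_\infty\le1$ for all $t$ and some matrix $U$, whose rows are probability vectors, has margin at least $\gamma$ on it.

The multiplicative algorithms of Crammer and Singer start with equal weights and choose $\tau$ as in the additive family. They multiply $M_{r,i}$ by $e^{\eta\tau_rx_i}$, for a fixed $\eta>0$. The first version then normalizes each row to have sum 1, and the second normalizes the whole matrix. On $\gamma$-admissible sequences the original bounds are $O(k^2\ln n/\gamma^2)$ and $O(k^2\ln(nk)/\gamma^2)$, which suggests that the choice matters little. We first record that one factor of $k$, and no more, can be removed from the first bound.

**Proposition 9** *With $\eta=\gamma/2$, the first version makes at most $4k\ln n/\gamma^2$ mistakes on every $\gamma$-admissible sequence. Conversely, there are absolute constants $c,\gamma_0>0$ such that, for $k\ge4$, $\gamma\le\gamma_0$ and $n\ge(k/\gamma)^{20}$, every randomized algorithm makes at least $ck\ln n/\gamma^2$ mistakes in expectation on some $\gamma$-admissible sequence.*

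The second bound admits no such improvement.

**Theorem 10** *Let $k\ge4$, $\gamma\le1/400$ and $n\ge(k/\gamma)^{20}$. For every $\eta>0$ there is a $\gamma$-admissible sequence on which the second version, with the max-score update and any deterministic tie-breaking rule, makes at least*
$$\frac{k^2\ln n}{2000\,\gamma^2}$$
*mistakes. If $\eta>1600\gamma/k$, it can be forced to make infinitely many.*

The idea is that two classes can inflate each other's weights on irrelevant features by alternating mistakes. Their weights on the relevant features also grow, which would eventually end the process. The adversary undoes this growth by means of mistakes on the other classes, and spreads the side effects over those $k-2$ rows. Both proofs are given in Appendix A.

## 7. Summary

We have shown that, in unrestricted dimension, the bound $2R^2/\gamma^2$ can be improved by an additive term of exactly logarithmic order when there are at least three classes. Randomization improves it by a factor of two, up to rounding. For the multiplicative algorithms, with small margins and many features, the bound for row normalization improves by a factor of order $k$, while the bound for global normalization is tight for the max-score update.

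Several questions remain open. The coefficients of the logarithm in Theorems 2 and 4 do not match, and we do not know the correct coefficient for any $k\ge3$. We also do not know whether an ultraconservative algorithm outside the additive family can achieve the logarithmic saving, or whether Theorem 10 holds for every choice of $\tau$.

## Appendix A. Technical Proofs

**Proof of Theorem 5:** We may assume $B^2>44$. Fix a target $U$ with $UU^\top=(B^2/2)\Pi$, so that $\|U\|=B$. Let $\varepsilon>0$ be a small number that depends only on $B$.

On round $t$ the adversary selects a label $p\in\{1,2,3\}$, a vector $u^t=e_p-e_r$ with $r\in\{1,2,3\}\setminus\{p\}$, and a vector $v$ in the column space of the current matrix $M$. It presents a unit vector $x$ such that

$$Ux=u^t,\qquad Mx=\theta v\ \text{ for some }\theta>0,\qquad\|Px\|\le\varepsilon, \tag{7}$$

where $P$ is the orthogonal projection onto the row space of $M$. The target has margin 1 on this example. We first describe the sequence, in which every round causes an update, and then prove that the required instances exist.

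For $\xi\in\mathbb R^k$ put $a_i=\tau^i\cdot\xi$. Round $t$ adds $a_tx$ to $M^\top\xi$, and Equation (7) gives $|2a_t\,x\cdot M^\top\xi|\le\varepsilon(a_t^2+\|M^\top\xi\|^2)$. By induction, after $t$ rounds,

$$\|M^\top\xi\|^2\ge(1-\varepsilon)^t\sum_{i\le t}a_i^2 . \tag{8}$$

In particular, the column space of $M$ is exactly the span of $\tau^1,\dots,\tau^t$.

*The sequence.* Suppose that $\{p,q,r\}=\{1,2,3\}$ and that $v_q>v_p>v_j$ for all $j\notin\{p,q\}$. With label $p$ and $u^t=e_p-e_r$, the algorithm makes a mistake, $E=\{q\}$, and necessarily $\tau=e_p-e_q$. We call this *playing* $(p,q)$.

Rounds 1, 2 and 3 use $v=0$ and the labels 1, 2 and 3. Call a pair $\{p,q\}\subset\{1,2,3\}$ *bad* if $\tau^p_q=\tau^q_p=-1$. Any two pairs share a class, and no vector $\tau$ has two entries equal to $-1$. So at most one pair is bad.

For a pair that is not bad, put $\lambda=-\tau^p_q$ and $\lambda'=-\tau^q_p$, so that $\lambda\lambda'<1$. The vector $v=(1+2\lambda')\tau^p+(2+\lambda)\tau^q$ has $v_p=1-\lambda\lambda'$ and $v_q=2(1-\lambda\lambda')$, and its other entries are nonpositive. Hence $(p,q)$ can be played. Rounds 4 and 5 play two different such pairs, after which the column space contains $H$.

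From then on every ordered pair can be played, using $v=e_p+2e_q-3e_r$. A *cycle* plays each of the six ordered pairs once. We perform $\lceil(B^2-44)/3\rceil$ cycles, which gives at least $Q-88$ mistakes.

*Existence of the instances.* Suppose that $t$ rounds have been played, including $N$ complete cycles, and that the sequence is not finished. Then $3N+44<B^2$.

By Equation (2), a complete cycle has $\sum_iu^i(\tau^i)^\top=3\Pi$ and $\sum_i\tau^i(\tau^i)^\top=6\Pi$. Summing over the rounds of the complete cycles, we get

$$\Big\|\sum_i a_iu^i\Big\|^2=9N^2\|\Pi\xi\|^2=\frac{3N}2\sum_ia_i^2 .$$

There are at most ten other rounds, and each has $\|u^i\|^2=2$. The Cauchy–Schwarz inequality and Equation (8) give

$$\|UM^\top\xi\|^2=\Big\|\sum_{i\le t}a_iu^i\Big\|^2\le\Big(\frac{3N}2+20\Big)\sum_{i\le t}a_i^2\le\rho\,\|M^\top\xi\|^2,$$

where $\rho=(1-\varepsilon)^{-t}(3N/2+20)$. It follows that $U(I-P)U^\top\succeq(B^2/2-\rho)\Pi$.

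Choose $x'$ in the row space of $M$ with $\|x'\|\le\varepsilon$ and $Mx'=\theta v$ for some $\theta>0$. Let $x''$ be the vector of least norm with $Px''=0$ and $Ux''=u^{t+1}-Ux'$. Then

$$\|x'+x''\|^2\le\varepsilon^2+\frac{(\sqrt2+\varepsilon B)^2}{B^2/2-\rho}.$$

At $\varepsilon=0$ the denominator exceeds 2, so the right side is less than 1. Only finitely many values of $t$ and $N$ occur. Hence, for one sufficiently small $\varepsilon$, the vector $x''$ exists and $\|x'+x''\|\le1$ on every round.

The vector $x'+x''$ lies in the span of the rows of $M$ and $U$. These matrices have ranks at most 5 and 2, and $n\ge8$. We can therefore add a vector orthogonal to all their rows and obtain a unit vector that satisfies Equation (7). ■

**Proof of Proposition 9:** The potential $\sum_r\mathrm{KL}(U_r\|M_r)$ is nonnegative and is initially at most $k\ln n$. An update changes it by $\sum_r\ln Z_r-\eta\,\tau\cdot Ux$, where $Z_r=\sum_iM_{r,i}e^{\eta\tau_rx_i}$. Hoeffding's lemma gives $\ln Z_r\le\eta\tau_rM_r\cdot x+\eta^2\tau_r^2/2$. We have $\tau\cdot Mx\le0$, $\|\tau\|^2\le2$ and $\tau\cdot Ux\ge\gamma$. So the change is at most $\eta^2-\eta\gamma=-\gamma^2/4$, which proves the upper bound.

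For the lower bound we use the following consequence of Litvak et al. (2005, Theorem 4.2). There are absolute constants $c_1\in(0,1]$ and $C_1$ such that, whenever $C_1d\le N\le2^d$, there are $N$ vectors in $\{-1,1\}^d$ whose symmetric convex hull contains every $v$ with $\|v\|_\infty\le c_1$ and $\|v\|_2\le c_1\sqrt{\ln(N/d)}$.

Take $N=\lfloor n/(2k)\rfloor$ and $d=\lfloor c_1^2\ln n/(2\gamma^2)\rfloor$. If $\gamma_0$ is small enough, then $\gamma\le c_1$, $N\le2^d$ and $N/d\ge\sqrt n\ge C_1$. The hull then contains $\gamma b$ for every $b\in\{-1,1\}^d$.

Give each class $r$ a private feature $f_r$. Form $\lfloor k/2\rfloor$ disjoint pairs of classes, and give each pair $2N$ further features, one for each of the $N$ vectors and each of their negatives. For $i\le d$, the $i$th instance of the pair $\{p,q\}$ equals 1 on $f_p$ and $f_q$, lists the $i$th coordinates of the $2N$ vectors on the features of the pair, and vanishes elsewhere.

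Given signs $b$ for this pair, let $U_p$ put half its mass on $f_p$ and half on a convex combination that represents $\gamma b$. Define $U_q$ in the same way from $f_q$ and $-\gamma b$. On the $i$th instance the scores of $p$ and $q$ are $(1\pm\gamma b_i)/2$, and all other scores are 0. Thus every assignment of labels within the pairs is $\gamma$-admissible. Uniformly random labels force at least $\lfloor k/2\rfloor d/2$ mistakes in expectation. ■

**Proof of Theorem 10:** Global normalization does not affect the order of the scores, so we omit it and start all weights at 1. Put

$$K=k/\gamma,\qquad\eta_0=1600/K\le1,\qquad\eta'=\min\{\eta,1\}.$$

We use features $f_1,\dots,f_k,g_1,g_2$ and disjoint blocks $J_1,\dots,J_k$ of further features. Each block has size $N=\lfloor n/(2k)\rfloor\ge n/K\ge K^{19}$. We write $\mathbf 1_f$ and $\mathbf 1_J$ for indicator vectors. The target is $U_r=\mathbf 1_{f_r}$.

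*A basic run.* Fix a class $p$ whose block is unused. Let $z$ be supported on unused features among $f_p,g_1,g_2$, with $z_{f_p}=\gamma$ and $\|z\|_\infty\le1$. Present, all with label $p$, the instances

$$z+\tfrac12\mathbf 1_{J_p},\quad z-\mathbf 1_{J_p},\quad z+\mathbf 1_{J_p},\quad z-\mathbf 1_{J_p},\ \dots$$

On the first round all scores tie, and some class $q\ne p$ is demoted. Suppose that $q$ is demoted on each of the first $j$ rounds. The log-weights of row $p$ are then $\eta jz_i$ on the support of $z$ and $(-1)^{j-1}\eta/2$ on $J_p$. On these features row $q$ has the opposite log-weights, and the other rows have log-weight 0.

On the next round, the block $J_p$ favors $q$ over every other class by at least $N(1-e^{-\eta/2})\ge N\eta'/3$. The support of $z$ changes any difference of scores by at most $2\sum_i|z_i|\sinh(\eta j|z_i|)$. So $q$ is wrongly predicted, and is demoted again, provided that

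$$6\sum_i|z_i|\sinh(\eta j|z_i|)<N\eta' . \tag{9}$$

*The case $\eta\le\eta_0$.* Perform a basic run for every class $p$, with $z=\gamma\mathbf 1_{f_p}$. Equation (9) holds for all $j<\operatorname{arsinh}(N\eta/(6\gamma))/(\eta\gamma)$. By concavity of $\operatorname{arsinh}$, this threshold is nonincreasing in $\eta$. It is therefore at least its value at $\eta_0$, which is at least $k\ln(N/k)/(1600\gamma^2)$. Since $N/k\ge n^{9/10}$, the total number of mistakes is at least

$$k\Big(\frac{0.9\,k\ln n}{1600\gamma^2}-1\Big)\ge\frac{k^2\ln n}{2000\gamma^2}.$$

*The case $\eta>\eta_0$.* Here $\eta'\ge1600/K$. Define

$$\lambda=\frac{1-\eta'/10}4,\qquad d=\frac\eta2\Big(\frac14+\lambda\Big)\in\Big[\frac\eta5,\frac\eta4\Big],\qquad u_0=\frac{5\eta}8+2\ln K,\qquad v_0=u_0+d .$$

Perform $j_0=\lceil v_0/\eta\rceil$ rounds of a basic run with $p=1$ and

$$z=\gamma\mathbf 1_{f_1}+\frac{u_0\mathbf 1_{g_1}-v_0\mathbf 1_{g_2}}{\eta j_0}.$$

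If $j_0=1$, there is no condition to check. Otherwise $\eta<v_0\le7\eta/8+2\ln K$, so $v_0<16\ln K$. For $j<j_0$ the left side of Equation (9) is then at most $18\sinh v_0\le9K^{16}$, which is less than $N\eta'$.

Rename the classes so that the demoted class is 2. From now on we use only the features $f_1,\dots,f_k,g_1,g_2$. Call the weights $M_{1,g_1}$ and $M_{2,g_2}$ *major*, and all other weights on these features *minor*. We maintain the following invariant.

> For some $u$, the major log-weights of rows 1 and 2 are $u$ and $u+d$, and every minor log-weight is at most $u-\eta/2-\ln K$.

It holds initially with $u=u_0$, because the largest minor log-weight is $\eta\gamma j_0\le\gamma(v_0+\eta)\le\eta/8+\ln K$.

Let $k'=\lfloor k/2\rfloor-1\ge k/5$ and $j_1=\lfloor k'/(16\gamma)\rfloor\ge K/160$. An *epoch* consists of two steps.

1. For each $h\in\{1,2\}$, present $k'$ examples of the form $\big(\frac18\mathbf 1_{f_y}+\frac1{16}\mathbf 1_{f_h}+\frac1{8k'}\mathbf 1_{g_h},\ y\big)$. The $2k'$ labels $y$ are distinct and greater than 2.
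2. Repeat $j_1$ times the two examples $\big(\gamma\mathbf 1_{f_1}+\frac14\mathbf 1_{g_1}+\lambda\mathbf 1_{g_2},\ 1\big)$ and $\big(\gamma\mathbf 1_{f_2}+\frac14\mathbf 1_{g_2}+\lambda\mathbf 1_{g_1},\ 2\big)$.

All these examples have margin at least $\gamma$. We claim that the unique class of highest score is $h$ in Step 1, and is the wrong one of the classes 1 and 2 in Step 2. We argue by induction over the rounds, and first record how the weights move while the claim holds.

Step 1 lowers both major log-weights by $\eta/8$. Each round of Step 2 exchanges their order, keeps their difference equal to $d$, and raises their minimum by $d-\eta\lambda=\eta\eta'/80$. In total, Step 2 raises both by $j_1\eta\eta'/40\ge\eta/4$.

In rows other than 1 and 2, each log-weight rises by at most $\eta/8$ during the epoch. The log-weight of $M_{h,f_h}$ falls by $\eta k'/16$ in Step 1 and then rises by $\eta\gamma j_1\le\eta k'/16$. The log-weights of $M_{1,g_2}$ and $M_{2,g_1}$ fall over each repetition in Step 2, and within a repetition they exceed their starting values by at most $\eta/4$. No other minor weight increases.

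Thus, throughout the epoch, the major log-weights are at least $u-\eta/8$ and the minor ones are at most $u-\eta/4-\ln K$. Let $W$ be the smaller major weight on the current round. The instances are nonnegative and their entries sum to at most 1, so the minor weights contribute between $0$ and $W/K$ to each score.

In Step 1 only class $h$ receives a major contribution, and it is at least $W/(8k')>W/K$. In Step 2 the correct class receives $W/4$, and the wrong one of classes 1 and 2 receives $\lambda e^dW$. The difference is at least

$$\frac W4\Big(\Big(1-\frac{\eta'}{10}\Big)\Big(1+\frac{\eta'}5\Big)-1\Big)\ge\frac{W\eta'}{50}>\frac WK .$$

This proves the claim.

Over the whole epoch, $u$ rises by at least $\eta/8$ and each minor log-weight rises by at most $\eta/8$. The invariant is restored, so the epoch can be repeated forever, with a mistake on every round. ■
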